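# Distributed Near-Minimum Energy under Node-Exclusive Interference: A Square-Root Backlog Law for Static Channels and Smooth Power Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the minimization of transmission energy in a multi-hop wireless network with static channels and node-exclusive interference. For constant traffic and a quadratic approximation of the power-rate function, Lin, Lin and Shroff gave a distributed protocol with power-efficiency ratio $2+\varepsilon$. We obtain the ratio $1+\varepsilon$ for smooth convex power-rate functions with positive slope, including the exact Shannon function, and for arbitrary arrivals fixed in advance. The comparison is with any clairvoyant schedule that delivers all data within $D$ slots and $H$ hops and keeps a fixed margin below the peak rates. Using one round of short messages per slot, our first protocol delivers all data within $O(D/\sqrt\varepsilon)+X$ slots. Here $X$ does not depend on $D$. It is polynomial in $1/\varepsilon$, the size of an $H$-hop neighborhood, the ratio of the peak rates, and the logarithms of the network size and the dynamic range. With unrestricted messages and local computation, and with energy measured in expectation, backlog $O(D/\sqrt\varepsilon+\min\{1/\varepsilon,n\})$ suffices on $n$-node planar networks whose degrees, peak rates and $H$ are bounded. For $D\ge2$ and small $\varepsilon$, we prove that both terms are necessary in the worst case.**

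***Index Terms*—Energy Minimization, Energy-Delay Tradeoff, Adversarial Traffic, Distributed Algorithms, Cross-Layer Optimization.**

## I. Introduction

A wireless link saves energy by transmitting slowly. In a multi-hop network, however, a slow link takes airtime from its neighbors and keeps data waiting. Routing, scheduling and power control must therefore be chosen together, preferably by nodes that talk only to their neighbors and do not know the future traffic.

Cruz and Santhanam [2] and Neely [3] solved the joint problem with algorithms that need a global optimization in every slot. Under node-exclusive interference, Bhatia and Kodialam [4] gave a centralized 3-approximation. Lin, Lin and Shroff [1] then gave a distributed protocol with bounded queues and ratio $2+\varepsilon$. The last two ratios assume constant traffic and a second-order approximation of the power-rate function.

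The factor two in [1] comes from maximal matching, and stronger distributed schedulers are known. They use gossip [5], local augmentations [6], infrequent recomputation [7], or nearly maximum-weight matchings [8]. In view of these tools, a ratio close to one for constant traffic is not surprising by itself. We ask how much backlog such a ratio requires when the traffic is arbitrary and the protocol is distributed.

The closest result that we know is Neely's universal scheduling [9]. On every sample path it comes within $O(D/V)$ of a policy with $D$ slots of lookahead, using backlog $O(V)$ and a max-weight computation in each slot. A gap $\varepsilon$ thus costs backlog of order $D/\varepsilon$. That theory also allows varying channels and non-smooth costs, which we do not. Andrews, Antonakopoulos and Zhang [10] study energy and queue size under adversarial traffic for servers that do not interfere.

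For *stochastic* inputs, Berry and Gallager [11] proved that a gap $\varepsilon$ requires delay $\Omega(1/\sqrt\varepsilon)$ on a fading link. Neely [12] attained this order on a downlink, up to a logarithm. Related network results [13], [14] also rely on stochastic assumptions.

Our contributions are as follows. All of them concern static channels, smooth power-rate functions, and benchmarks with deadline $D$, hop limit $H$ and a fixed margin below the peak rates.

- We give a distributed short-message protocol with ratio $1+\varepsilon$ for arbitrary traffic fixed in advance. Its worst-case delay is $O(D/\sqrt\varepsilon)$ plus a polynomial term that does not involve $D$ (Theorem 6(a)). The coefficient of $D/\sqrt\varepsilon$ is independent of the topology and the number of flows. For the constant-traffic problem of [1], the ratio $1+\varepsilon$ needs no margin beyond the strict feasibility assumed there (Corollary 7).
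- With unrestricted messages and local computation, we determine the optimal worst-case backlog for expected ratio $1+\varepsilon$. For $D\ge2$ and small $\varepsilon$, it is $\Theta(D/\sqrt\varepsilon+\min\{1/\varepsilon,n\})$ on planar networks with bounded degrees, peak rates and $H$. Without planarity, our bounds differ by $O(\log^2n)$ (Corollary 9).

The main step is to divide the arrivals among overlapping batches so that the first-order energy loss cancels. Batching is a standard way to make a static scheduler dynamic (see, e.g., [15]), and smoothing has been used for single-processor speed scaling [16]. Our cancellation is analogous to the IMS localization formula [17]. Our price algorithm follows the Frank–Wolfe method [18] and incremental flow algorithms [19]. We also use network decompositions [20], shifting [21], the virtual queues of [1], and the parity obstruction to two-coloring a path locally [22].

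Section II defines the model. Section III reduces the problem to static batches, and Section IV turns the batch solutions into protocols. Sections V and VI give the upper and lower bounds, and Section VII concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

The network is a directed graph $G(V,E)$ with $n$ nodes, no parallel links, and at most $\Delta$ links incident on each node. Distances ignore directions, and $G$ is connected in this sense. In each slot $m=1,2,\dots$, the active links must form a matching. An active link $e$ carries an amount $R\le a_e$ of divisible data, for any mixture of destinations, and uses energy $h_e(R)$. Let $a=\max_ea_e$ and $a_{\min}=\min_ea_e$.

Let $P$ be the convex hull of the indicator vectors of matchings. It is closed under decreasing coordinates toward zero. Greedy coloring partitions $E$ into $2\Delta$ matchings, so the all-ones vector lies in $2\Delta P$.

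We assume throughout that $h_e$ is twice continuously differentiable and that, for some $\kappa\ge1$,

$$h_e(0)=0,\qquad h_e'(0)>0,\qquad 0\le a_eh_e''\le\kappa h_e'\ \text{ on }[0,a_e].\tag{1}$$

The Shannon function, proportional to $2^{R/W}-1$, satisfies (1) with $\kappa=\max\{1,a\ln2/W\}$, whatever the channel gain. So does its second-order approximation.

As in [1], the energy for carrying an amount $f$ in airtime $t$ is

$$\Theta_e(f,t)=t\,h_e(f/t),\qquad 0\le f\le a_et,$$

with $\Theta_e(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. It is nondecreasing in $f$ and nonincreasing in $t$.

At the start of slot $m$, an amount $A_v^d(m)\ge0$ for destination $d\ne v$ arrives at node $v$. The sequence is arbitrary but fixed in advance, and $v$ learns each value only on arrival. Our protocols use one round of control messages between neighbors per slot. As in [1], control messages are not charged energy and real arithmetic is exact. Quantities that depend only on the static network may be set up beforehand.

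Fix a margin $\gamma\in(0,1)$ and integers $D\ge1$ and $1\le H<n$. A *$(D,H)$-benchmark* for an arrival sequence consists of vectors $y(m)\in P$ and a routing of all the data, with two properties.

1. Data arriving in slot $\tau$ follow paths of at most $H$ links to their destinations, and cross these links in slots $\tau,\dots,\tau+D-1$.
2. The amount $u_e(m)$ crossing $e$ in slot $m$ is at most $(1-\gamma)a_ey_e(m)$.

Its energy up to slot $M$ is

$$\mathcal E^*(M)=\sum_{m=1}^M\sum_{e\in E}\Theta_e(u_e(m),y_e(m)).$$

A benchmark may know the future, share a slot among matchings, and move data over several hops in one slot. Our protocols do none of these things. A rate margin is also implicit in the ratio argument of [1], which multiplies all rates by $2+\varepsilon$.

Let $\mathcal E(M)$ be the energy of a protocol up to slot $M$. The protocol is *$(1+\varepsilon)$-efficient* if

$$\mathbb E\,\mathcal E(M)\le(1+\varepsilon)\mathcal E^*(M)\tag{2}$$

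for every arrival sequence, every $(D,H)$-benchmark for it, and every $M$. The expectation is over the protocol's own randomness. The protocol has *backlog $Q$* if, on every sequence that has a benchmark, no node ever ends a slot with more than $Q$ units of data for one destination.

In Sections III–V we consider only sequences that have a benchmark. Constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ depend only on $\kappa$ and $\gamma$. The accuracy parameter $\delta$ is the reciprocal of an integer and is sufficiently small in terms of $\kappa$ and $\gamma$.

## III. Solution Methodology

### A. Approximating the Traffic by Overlapping Batches

We begin with three consequences of (1).

*Lemma 1:* The following hold whenever the arguments lie in the domains.

(i) $Rh_e'(R)\le(1+\kappa)h_e(R)$, and $h_e(a_e)\le e^\kappa a_eh_e'(0)$.

(ii) $\Theta_e(\rho f,t/\rho')\le(\rho\rho')^{1+\kappa}\Theta_e(f,t)$ for $\rho,\rho'\ge1$.

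(iii) $h_e(\rho R)\le h_e(R)+(\rho-1)Rh_e'(R)+\kappa e^\kappa(\rho-1)^2h_e(R)$ for $\rho\ge0$.

*Proof:* By (1), $(Rh_e')'\le(1+\kappa)h_e'$ and $h_e'\le e^\kappa h_e'(0)$. Integration gives (i). Thus $h_e(R)/R^{1+\kappa}$ is nonincreasing, which gives (ii). Part (iii) is Taylor's theorem, since $R^2\max h_e''\le\kappa e^\kappa Rh_e'(0)\le\kappa e^\kappa h_e(R)$. ∎

Let *frame* $k\ge0$ consist of slots $kK+1,\dots,(k+1)K$. For integers $j$ and $m$, define

$$w_j(m)=\begin{cases}\cos^2\dfrac{\pi(m-jK)}{2K},&|m-jK|\le K,\\[4pt]0,&\text{otherwise.}\end{cases}$$

Then $\sum_jw_j(m)=1$ and $\sum_mw_j(m)=K$. Also, $\sqrt{w_j}$ is Lipschitz with constant $\pi/(2K)$.

Each source puts the fraction $w_j(m)$ of its slot-$m$ arrivals into *batch* $j\ge0$. The batch therefore contains the amounts

$$B_v^d(j)=\sum_{m\ge1}w_j(m)A_v^d(m).$$

Serving it within one frame leads to the static convex program

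$$\begin{aligned}(\mathrm A_j)\qquad\Psi_j=\min\ &\sum_e\Theta_e(f_e,t_e)\\ \text{subject to }\ &t\in KP,\qquad f_e\le(1-\gamma/2)a_et_e\ \text{ for all }e,\end{aligned}$$

where $f$ ranges over the link loads of routings of batch $j$ on paths of at most $H$ links.

*Theorem 2:* Let $K\ge13D/\gamma$. Then every Problem $(\mathrm A_j)$ is feasible. For every $(D,H)$-benchmark and every $M$,

$$\sum_{j:\,(j+2)K\le M}\Psi_j\le\left[1+\frac{67\kappa e^\kappa}{\gamma}\Big(\frac{D-1}{K}\Big)^2\right]\mathcal E^*(M).\tag{3}$$

The proof is in Appendix A. The square in (3) is the source of the square-root law. From now on we take $K\ge13D/\gamma$. Since a node has airtime at most $K$, feasibility implies

$$\sum_dB_v^d(j)\le aK.\tag{4}$$

### B. Handling the Peak Rates

To solve $(\mathrm A_j)$ with short messages, we replace the rate constraints by penalties. Let $\nu$ be the largest number of nodes within distance $H$ of a node. Note that $H<\nu$ and $\Delta<2\nu$.

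Let $\bar h=\max_eh_e(a_e)$. We call $\Gamma\ge2$ a *dynamic range* if $h_e(a_e)\ge\bar h/\Gamma$ for all $e$ and every nonzero $A_v^d(m)$ is at least $a/\Gamma$. Only the short-message protocol needs such a bound.

Let $p$ be the least positive integer with

$$(\gamma/12)\,e^{p\gamma/12-\kappa}>4\Delta n\Gamma/\delta,\tag{5}$$

so that $p=O(\log(n\Gamma/\delta))$. Put $q=\kappa+p$ and

$$\phi_e(R)=\int_0^Rh_e'(x)\exp\!\big(p\,[x/a_e-1+\gamma/4]^+\big)\,dx.$$

Then $\phi_e$ is convex and $\phi_e\ge h_e$, with equality on $[0,(1-\gamma/4)a_e]$. The function $\ln\phi_e'$ is Lipschitz with constant $q/a_e$. As in Lemma 1(i), it follows that

$$R\phi_e'(R)\le(1+q)\phi_e(R).\tag{6}$$

### C. Distributed Algorithm Based on Link Prices

Huang and Su [8, Theorem 1.1] give a deterministic algorithm that finds a matching with at least $1-\delta$ times the maximum weight. For polynomially bounded integer weights, it uses $\operatorname{poly}(1/\delta,\log n)$ rounds of $O(\log n)$-bit messages. By padding with fictitious nodes, integer weights up to $W_0$ are handled with $\log(nW_0)$ in place of $\log n$. Of two opposite links, only the heavier is passed to this algorithm.

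Set

$$\beta=\frac{\delta^2}{2\Delta(1+q)},\qquad t_0=\left\lceil\frac{2q\nu a}{\beta a_{\min}}\right\rceil,\qquad N=\frac{2\Delta t_0}{\delta}.$$

**Price Algorithm for Batch $j$**

Start with $f_e=0$ and $t_e=t_0$ on every link. Repeat the following $N$ times.

1. Each link computes its rate $R_e=f_e/t_e$, its price $\pi_e=\phi_e'(R_e)$, and its weight $\omega_e=R_e\pi_e-\phi_e(R_e)\ge0$.
2. Each amount $B_v^d(j)/K$ is assigned to a cheapest path with at most $H$ links. Let $g_e$ be the resulting load on $e$.
3. The weights are rounded down to multiples of $\delta\psi_0/n$, where $\psi_0=e^{-\kappa}\bar h/(\Gamma^2K^3)$. The algorithm of [8] finds a matching $\mathcal M$ for the rounded weights.
4. Each link adds $g_e$ to $f_e$. Each link in $\mathcal M$ adds $1$ to $t_e$.

Step 2 takes $2H$ rounds. In the first $H$ rounds, the Bellman–Ford recursion gives each node its next hop for each destination and remaining hop budget. In the other $H$ rounds, the amounts are passed along as numbers and merged by destination. Each message holds one number per destination, as do the price messages of [1]. Link $e$ also records the part $f_e^{d,i}$ of $f_e$ that has destination $d$ and uses $e$ as its $i$-th hop.

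## IV. Mapping to Network Protocol Components

All three protocols below use the same timetable. Batch $j$ is collected in frames $j-1$ and $j$. It is planned by control messages in frame $j+1$, and is *released* for transmission at the start of frame $j+2$.

### A. Routing, Power Control and Scheduling with Short Messages

**Price Protocol**

The plan is the output of the Price Algorithm. It is used in frame $j+2$ as follows.

1. *Scheduling:* A *period* has $L=(1+\delta)N$ slots. It consists of the $N$ computed matchings and $t_0$ repetitions of a fixed partition of $E$ into $2\Delta$ matchings. Link $e$ thus has $t_e$ slots per period. The frame contains $\lfloor K/L\rfloor$ periods.
2. *Routing:* Let $J=\lfloor K/L\rfloor-H$. At the start of each of the first $J$ periods, each source injects $1/J$ of its batch. Data advance one hop per period. A node divides the data for $d$ that are due for their $i$-th hop among its outgoing links, in proportion to $f_e^{d,i}$.
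3. *Power control:* A link spreads the data allotted to it at the start of a period evenly over its $t_e$ slots.

### B. Planning in Clusters

If messages and local computation are unrestricted, much shorter frames suffice. For $c,s\ge1$, call $G$ *$(c,s)$-decomposable* if, for every integer $r\ge1$, its nodes can be partitioned into clusters of $c$ colors with two properties. Nodes of one cluster are within distance $sr$ in $G$, and distinct clusters of one color are more than $r$ apart.

Every graph has $c,s=O(\log n)$, by the usual ball carving [20]. To form one color, start with the uncolored nodes. Grow a ball in steps of $r$ until the next step would at most double the number of remaining nodes in it. Make these nodes a cluster, set the next layer aside, and repeat. Each ball takes at most $\log_2n$ steps, and at least half of the uncolored nodes receive the color. Planar graphs have $c,s=O(1)$, since their Assouad–Nagata dimension is at most two [23].

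We also use the Goldberg–Seymour theorem, proved by Chen, Jing and Zang [24]; see [25] for a polynomial-time algorithm. It states that a multigraph with maximum degree $\Delta'$ and fractional chromatic index $\chi^*$ has an edge coloring with $\max\{\Delta'+1,\lceil\chi^*\rceil\}$ colors. Hence, for integer $k$, every integer vector in $kP$ is a sum of $k+1$ matchings.

Set $\ell=\lceil8c/\gamma\rceil$ and $r=4H\ell/\delta$. Fix a decomposition for this $r$ and a head in each cluster. Divide the service frame into $\ell$ subframes of $\lfloor K/\ell\rfloor$ slots, and put $K'=\lfloor K/\ell\rfloor-2\Delta-1$.

**Cluster Protocol**

1. The head of each cluster $C$ draws $\xi_C$ uniformly from $\{0,\dots,1/\delta-1\}$. For subframe $i\in\{0,\dots,\ell-1\}$, put $r_{C,i}=2H(i/\delta+\xi_C)$.
2. In subframe $i$, node $v$ joins the *cell* of the lowest-colored cluster $C$ with $\operatorname{dist}(v,C)\le r_{C,i}$. This cluster exists, and it is unique because $r_{C,i}<r/2$. Call $v$ *interior* if all nodes within distance $H$ of $v$ are in its cell.
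3. Each source divides its batch equally among the subframes in which it is interior.
4. For each subframe, each head solves $(\mathrm A_j)$ for these amounts on the subgraph induced by its cell. It uses $K'$ in place of $K$, and $a_e$ in place of $(1-\gamma/2)a_e$.
5. The rounded airtimes $\lceil t_e\rceil$ form a vector in $(K'+2\Delta)P$. The head splits this vector into $\lfloor K/\ell\rfloor$ matchings, one per slot. In each of its slots, link $e$ *offers* the amount $f_e^d/\lceil t_e\rceil$ to destination $d$, where $f_e^d$ is its planned load for $d$.

When a link makes an offer, its transmitter sends that amount from its queue of released data for $d$. If the queue is smaller, it sends the whole queue.

### C. A Single Cluster with Virtual Queues

For very small $\varepsilon$, a frame is long enough for one head to hear from the whole network. Rounding the airtimes up would still lose a term of order $1/K$. We avoid this loss by carrying unused airtime forward, adapting the virtual queues of [1].

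**Carry-Over Protocol**

Let $K\ge2n$ and $n_1=|E|+1$. The head keeps a vector $z\in n_1P$, initially zero.

1. The head collects the sizes of batch $j$ and finds an optimal solution $(f,t)$ of $(\mathrm A_j)$.
2. By Carathéodory's theorem, it writes $z+t=\sum_{i=1}^{n_1}\theta_i\mathbf 1_{\mathcal M_i}$, with matchings $\mathcal M_i$, $\theta_i\ge0$ and $\sum_i\theta_i=n_1+K$.
3. Since $\sum_i\lfloor\theta_i\rfloor\ge K$, it can choose integers $0\le k_i\le\theta_i$ with sum $K$. It assigns $k_i$ slots of frame $j+2$ to $\mathcal M_i$ and broadcasts the plan. The new $z$ is $\sum_i(\theta_i-k_i)\mathbf 1_{\mathcal M_i}\in n_1P$.
4. On release, link $e$ appends $t_e$ units of airtime, tagged with the rates $f_e^d/t_e$, to a virtual queue. Each activation removes one unit of airtime from the front and offers the corresponding amounts of data.

Step 3 ensures that the airtime needed in Step 4 is always present.

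## V. Performance Analysis

### A. Energy and Queues for Individual Batches

*Lemma 3:* Suppose that $\Gamma$ is a dynamic range. There is a number $K_1=\operatorname{poly}(\nu,a/a_{\min},\log(n\Gamma),1/\delta)$ such that the following holds for $K\ge K_1$. The Price Protocol plans batch $j$ within one frame, respects the peak rates, and delivers the whole batch in frame $j+2$ with energy at most $(1+O(\delta))\Psi_j$.

*Lemma 4:* Suppose that $G$ is $(c,s)$-decomposable. There is a number $K_2=O(c(sH+\Delta)/\delta)$ such that the following holds for $K\ge K_2$. All cell problems of the Cluster Protocol are feasible, planning takes at most one frame, and the expected energy in frame $j+2$ is at most $(1+O(\delta))\Psi_j$.

These lemmas are proved in Appendices B and C. In the last two protocols, an offer may come before the data that it was meant to carry. The next lemma shows that the resulting shortfalls do not accumulate.

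*Lemma 5:* Under the conditions of Lemma 4, the Cluster Protocol has backlog $5aK$. The Carry-Over Protocol has backlog $5aK+2an_1$.

*Proof:* A node holds parts of at most three unreleased batches, which total at most $3aK$ by (4).

Call a planned amount *pending* if its batch has been released but the amount has not yet been offered. The pending amounts on the links incident on $v$ total at most $Y$. Here $Y=aK$ for the Cluster Protocol. For the Carry-Over Protocol, $Y=a(K+n_1)$, because $z+t\in(K+n_1)P$.

Fix $d\ne v$. Let $F(m)$ be the amount for $d$ released at $v$, plus the offers into $v$, minus the offers out of $v$, all counted through slot $m$. Every plan conserves flow. Hence $F(m)$ is the pending outflow minus the pending inflow, and $|F(m)|\le Y$.

Suppose that $v$ cannot fill an offer for $d$ in some slot. Its released queue for $d$ then ends that slot empty, because a transmitting node receives nothing. In every other slot, the change in this queue is at most the change in $F$. Counting from the last time that the queue was empty bounds it by $2Y$. ∎

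### B. Power-Efficiency, Delay and Backlog

Combining these estimates with Theorem 2 gives our main result.

*Theorem 6:* Consider the model of Section II, with power-rate functions satisfying (1) and $(D,H)$-benchmarks with margin $\gamma$. Let $0<\varepsilon\le1$. The parameters $K$ and $\delta$ can be chosen so that the following hold.

**(a)** On inputs with a known dynamic range $\Gamma$, the Price Protocol is deterministic and $(1+\varepsilon)$-efficient. It delivers all data within $4K$ slots and has backlog $5aK$, where

$$K=O\!\left(\frac D{\sqrt\varepsilon}\right)+\operatorname{poly}\!\left(\nu,\frac a{a_{\min}},\log(n\Gamma),\frac1\varepsilon\right).$$

In each slot, a node sends each neighbor $O(1)$ numbers per destination.

**(b)** With unrestricted messages and local computation, the randomized Cluster Protocol is $(1+\varepsilon)$-efficient on every $(c,s)$-decomposable network. Its backlog is

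$$O\!\left(a\Big[\frac D{\sqrt\varepsilon}+\frac{c(sH+\Delta)}\varepsilon\Big]\right).$$

**(c)** With unrestricted messages and computation at a single head, the Carry-Over Protocol is deterministic and $(1+\varepsilon)$-efficient on every network. Its backlog is

$$O\!\left(a\Big[\frac D{\sqrt\varepsilon}+|E|\Big]\right).$$

*Proof:* Choose $\delta=\Theta(\varepsilon)$ so that the factors $1+O(\delta)$ in Lemmas 3 and 4 are at most $1+\varepsilon/3$. Choose $K_0=O(D/\sqrt\varepsilon)$, at least $13D/\gamma$, so that the factor in (3) is at most $1+\varepsilon/3$ for $K\ge K_0$. In the three parts, let $K$ be the maximum of $K_0$ with $K_1$, $K_2$ and $2n$, respectively, rounded up.

Up to slot $M$, only the plans of batches with $(j+2)K<M$ have been used. In (a) and (b), Lemmas 3 and 4 bound the energy of plan $j$, in expectation for (b), by $(1+\varepsilon/3)\Psi_j$. In (c), the rate offered in a slot is the average of the tagged rates over the unit of airtime removed. It respects the peak rate, and by Jensen's inequality the total energy is at most the sum of $\Psi_j$ over the released batches. Theorem 2 now gives (2), since $(1+\varepsilon/3)^2\le1+\varepsilon$.

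In (a), the data of batch $j$ arrive after slot $(j-1)K$ and are delivered by slot $(j+3)K$. A node holds at most four of its own batches, together with at most $aK$ units received in the current frame. This gives the delay and backlog in (a). Lemma 5 gives the backlog in (b) and (c), using $n\le|E|+1$ for (c). ∎

We next return to the problem of [1], where $A_v^d(m)=T_{vd}$ for all $m$. Let $\Theta_{\rm opt}$ be the minimum of $\sum_e\Theta_e(f_e,t_e)$ over $t\in P$ and routings $f$ of $T$ with $f_e\le a_et_e$. By Jensen's inequality, no schedule that supports $T$ has smaller average power.

Call $T$ *strictly feasible* if some such pair has $f_e<a_et_e$ on every link. This follows from the strict feasibility assumed in [1]. Indeed, the airtimes there sum to less than $1/2$ at each node, so all of them can be increased slightly within $P$.

*Corollary 7:* Assume (1), and let $T\ne0$ be constant and strictly feasible. For every $0<\varepsilon\le1$, the Price Protocol, with parameters depending on the instance and on $\varepsilon$, has bounded delay and average power at most $(1+\varepsilon)\Theta_{\rm opt}$.

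*Proof:* Mix an optimal pair with a sufficiently small positive weight of a strictly feasible pair. The mixture costs at most $(1+\varepsilon/3)\Theta_{\rm opt}$ and has some margin $\gamma>0$. Repeated in every slot, it is a $(1,n-1)$-benchmark. Constant traffic has a finite dynamic range, so Theorem 6(a) applies with accuracy $\varepsilon/3$. ∎

## VI. Lower Bounds

In this section $h_e(R)=2R+R^2$, $a_e=6$ and $\gamma=1/2$. Up to units, this is the second-order power-rate function of [1]. It satisfies (1) with $\kappa=6$.

The lower bounds allow shared randomness, full knowledge of the topology, arbitrary routes, and unrestricted messages and computation. They need only the following weaker form of (2): for every arrival sequence and benchmark,

$$\limsup_{M\to\infty}\frac{\mathbb E\,\mathcal E(M)-(1+\varepsilon)\mathcal E^*(M)}M\le0.\tag{7}$$

We say that a protocol has *speed* $\varrho$, a positive integer, if the action of node $v$ in slot $m$ depends only on the randomness and on arrivals $A_u^d(\tau)$ with $\tau\le m$ and $\operatorname{dist}(u,v)\le\varrho(m-\tau+1)$. One control round and one data transmission per slot give speed 2.

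A *chain of $N$ triangles* has nodes $x_0,\dots,x_N$ and $x_1',\dots,x_N'$. Triangle $i$ has the links $(x_{i-1},x_i)$, $(x_{i-1},x_i')$ and $(x_i',x_i)$. This network is planar, with $n=2N+1$ and $\Delta\le4$.

*Theorem 8:* Let $D\ge2$ and $H\ge1$. Suppose that a causal protocol satisfies (7) and has backlog $Q$.

**(a)** On a single link, if $\varepsilon\le1/1920$, then $Q\ge(D-1)/(360\sqrt\varepsilon)$.

**(b)** On a chain of $N$ triangles, if the protocol has speed $\varrho$, then

$$400Q+1\ge\frac1\varrho\min\left\{\frac N{200},\frac1{600\varepsilon}\right\}.$$

The proofs are in Appendices D and E. The benchmark used for (b) is itself causal and uses one matching per slot. Thus (b) measures a cost of distributed operation alone.

*Corollary 9:* Take the power-rate function, peak rate and margin above. Fix $H\ge1$ and a degree bound $\Delta\ge4$, and let $D\ge2$ and $\varepsilon\le1/1920$. Allow randomization, unrestricted local computation, and one round of unrestricted messages per slot. In the worst case over planar networks with at most $n$ nodes, the least backlog of a $(1+\varepsilon)$-efficient protocol is

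$$\Theta\!\left(\frac D{\sqrt\varepsilon}+\min\Big\{\frac1\varepsilon,\,n\Big\}\right),$$

with constants depending on $H$ and $\Delta$. Without planarity, the same expression is correct within a factor $O(\log^2n)$.

*Proof:* For the upper bound, use the better of Theorem 6(b) and (c). We have $|E|=O(n)$, and $cs$ is $O(1)$ for planar graphs and $O(\log^2n)$ in general. For the lower bound, use the larger of the two bounds in Theorem 8. Part (a) bounds $Q$ below by a positive constant, which absorbs the additive 1 in part (b). ∎

## VII. Conclusion

For static channels and smooth power-rate functions, the ratio $2+\varepsilon$ of [1] can be lowered to $1+\varepsilon$. This remains true for arbitrary traffic, against clairvoyant schedules with deadline $D$ and a fixed rate margin. In the worst case, not knowing the future costs backlog of order $D/\sqrt\varepsilon$. On bounded-degree planar networks with short routes, the finite speed of information adds a term of order $\min\{1/\varepsilon,n\}$.

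We attain this second term only with unrestricted messages and local computation. The additive term of the short-message protocol is a larger polynomial, and we do not know whether that is necessary. Our analysis also leaves open time-varying channels and, for non-constant traffic, benchmarks without a rate margin.

## Appendix

### A. Proof of Theorem 2

We construct a solution of each $(\mathrm A_j)$ from the benchmark. Put

$$\sigma=\frac{\pi(D-1)}{2K}\le\frac\gamma8,\qquad\eta=\frac{4\sigma^2}\gamma,$$

so that $3\eta\le\gamma/5$. Let $I_j=\{(j-1)K+1,\dots,(j+2)K\}$ and

$$\tilde w_j(m)=\frac{w_j(m)+\eta\mathbf 1_{\{m\in I_j\}}}{1+3\eta}.$$

Each $m$ lies in $I_j$ for exactly three integers $j$. Hence $\sum_j\tilde w_j(m)=1$ and $\sum_m\tilde w_j(m)=K$.

*Comparing the weights.* Let $\tau\le m\le\tau+D-1$. If $w_j(\tau)>0$ or $w_j(m)>0$, then $m\in I_j$. Sums over $j$ below run over those $j$ with $\tilde w_j(m)>0$. We claim that

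$$\frac{w_j(\tau)}{\tilde w_j(m)}\le1+\frac\gamma2,\qquad\sum_j\tilde w_j(m)\left(\frac{w_j(\tau)}{\tilde w_j(m)}-1\right)^2\le\frac{27\sigma^2}\gamma.\tag{8}$$

For $D=1$ all the ratios equal one, so assume $D\ge2$. Write $x_j=w_j(\tau)$ and $z_j=w_j(m)+\eta$. Since $|\sqrt{x_j}-\sqrt{w_j(m)}|\le\sigma$,

$$x_j\le(1+\gamma/4)w_j(m)+(1+4/\gamma)\sigma^2=(1+\gamma/4)z_j.$$

The first claim follows from $(1+\gamma/4)(1+\gamma/5)\le1+\gamma/2$.

Next, $\eta\ge\sigma^2$ gives $|x_j-z_j|\le2\sigma\sqrt{w_j(m)}+\eta$. By Cauchy–Schwarz, $(x_j-z_j)^2\le(4\sigma^2+\eta)z_j$. There are three terms, with $\sum_jx_j=1$ and $\sum_jz_j=1+3\eta$. Therefore

$$\sum_j\frac{x_j^2}{z_j}=\sum_j\frac{(x_j-z_j)^2}{z_j}+1-3\eta\le1+12\sigma^2.$$

The sum in (8) is thus at most $(1+3\eta)(1+12\sigma^2)-1\le27\sigma^2/\gamma$.

*A feasible solution.* Let $u_e(m,\tau)$ be the part of $u_e(m)$ that arrived in slot $\tau$. When $u_e(m)>0$ and $\tilde w_j(m)>0$, put

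$$\rho_j(e,m)=\sum_\tau\frac{u_e(m,\tau)}{u_e(m)}\cdot\frac{w_j(\tau)}{\tilde w_j(m)}.$$

Otherwise put $\rho_j(e,m)=1$. By (8), convexity and $\sum_jw_j(\tau)=1$, we have, for each $e$ and $m$,

$$\rho_j\le1+\frac\gamma2,\qquad\sum_j\tilde w_j(m)(\rho_j-1)=0,\qquad\sum_j\tilde w_j(m)(\rho_j-1)^2\le\frac{27\sigma^2}\gamma.\tag{9}$$

Route batch $j$ by taking the fraction $w_j(\tau)$ of the benchmark's routing of the slot-$\tau$ arrivals, for every $\tau$. Its loads, and the airtimes that we give it, are

$$f_e=\sum_{m\ge1}\tilde w_j(m)\rho_j(e,m)u_e(m),\qquad t_e=\sum_{m\ge1}\tilde w_j(m)y_e(m).$$

Then $t\in KP$, and $f_e\le(1+\gamma/2)(1-\gamma)a_et_e\le(1-\gamma/2)a_et_e$. So $(\mathrm A_j)$ is feasible.

*Its cost.* Subadditivity and homogeneity give

$$\Psi_j\le\sum_{m\in I_j,\ m\ge1}\ \sum_e\tilde w_j(m)\,\Theta_e\big(\rho_j(e,m)u_e(m),y_e(m)\big).$$

Sum this over the $j$ in (3). Only slots $m\le M$ occur. All terms are nonnegative, so for each such $m$ we may extend the sum to all $j$.

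For fixed $e$ and $m$ with $y_e(m)>0$, apply Lemma 1(iii) at $R=u_e(m)/y_e(m)$. By (9), the linear terms cancel. The sum over $j$ is therefore at most

$$(1+27\kappa e^\kappa\sigma^2/\gamma)\,\Theta_e(u_e(m),y_e(m)).$$

Since $27\pi^2/4<67$, this proves (3). ∎

### B. Proof of Lemma 3

An empty batch uses no energy, so assume that the batch is nonempty. Let $(f^*,t^*)$ be an optimal solution of $(\mathrm A_j)$ divided by $K$. Then $t^*\in P$, and its cost is $\psi=\Psi_j/K\le n\bar h$.

Every nonzero $w_j(m)$ is at least $1/K^2$, so some $B_v^d(j)$ is at least $a/(\Gamma K^2)$. By convexity and Lemma 1(i), each unit of data costs at least $\min_eh_e'(0)\ge e^{-\kappa}\bar h/(\Gamma a)$. Hence $\psi\ge\psi_0$.

Let $U_k$ be the value of $\sum_et_e\phi_e(R_e)$ after $k$ iterations. We show by induction that, for $k\le N$,

$$U_k\le(1+O(\delta))k\psi\le2N\psi,\qquad R_e\le(1-\gamma/12)a_e\ \text{ for all }e.\tag{10}$$

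Both statements hold for $k=0$.

*One iteration.* Prices are positive, so cheapest paths are simple. Only sources within distance $H$ of the transmitter of $e$ can use $e$. Thus $g_e\le\nu a$ by (4). Let $\chi_e=\mathbf 1_{\{e\in\mathcal M\}}$. The new rate $R_e'$ satisfies

$$R_e'-R_e=\frac{g_e-\chi_eR_e}{t_e+\chi_e},\qquad|R_e'-R_e|\le\frac{\nu a}{t_0}\le\frac{\beta a_e}{2q}.$$

For small $\delta$, this gives $R_e'\le a_e$. It also shows that $\phi_e'$ lies between $(1-\beta)\pi_e$ and $(1+\beta)\pi_e$ on the interval between $R_e$ and $R_e'$. By the mean value theorem,

$$(t_e+\chi_e)\phi_e(R_e')-t_e\phi_e(R_e)\le(1+\beta)\pi_eg_e-\chi_e\omega_e+\beta R_e\pi_e.\tag{11}$$

We bound the three terms after summing over $e$. Since the paths are cheapest, $\sum_e\pi_eg_e\le\sum_e\pi_ef_e^*$. Since $t^*\in P$, and rounding changes the weight of a matching by at most $\delta\psi_0$,

$$\sum_e\chi_e\omega_e\ge(1-\delta)\sum_e\omega_et_e^*-\delta\psi.$$

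By (6), $\sum_eR_e\pi_e\le(1+q)U_k/t_0$.

For $t_e^*>0$, let $S_e=(1+\delta)f_e^*/((1-\delta)t_e^*)$. For small $\delta$ we have $S_e\le(1-\gamma/4)a_e$. The tangent inequality for $\phi_e$ gives

$$\pi_eS_e-\omega_e\le\phi_e(S_e)=h_e(S_e).$$

Multiply by $(1-\delta)t_e^*$ and use Lemma 1(ii). Links with $t_e^*=0$ have $f_e^*=0$, so

$$\sum_e\big[(1+\delta)\pi_ef_e^*-(1-\delta)\omega_et_e^*\big]\le\Big(\frac{1+\delta}{1-\delta}\Big)^{1+\kappa}\psi.$$

Since $\beta\le\delta$ and $\beta(1+q)/t_0=\delta/N$, inequality (11) yields

$$U_{k+1}\le\Big(1+\frac\delta N\Big)U_k+\left[\Big(\frac{1+\delta}{1-\delta}\Big)^{1+\kappa}+\delta\right]\psi.$$

This recurrence also holds at all earlier steps, and $(1+\delta/N)^N\le e^\delta$. The first part of (10) follows for $k+1$, with a constant independent of $k$.

In particular,

$$\phi_e(R_e')\le2N\psi/t_0\le4\Delta n\bar h/\delta.\tag{12}$$

Suppose that $R_e'>(1-\gamma/12)a_e$. Integrating $\phi_e'$ from $(1-\gamma/6)a_e$ to $(1-\gamma/12)a_e$ gives

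$$\phi_e(R_e')\ge\frac\gamma{12}a_eh_e'(0)e^{p\gamma/12}\ge\frac\gamma{12}e^{p\gamma/12-\kappa}\frac{\bar h}\Gamma.$$

By (5), this contradicts (12). The induction is complete.

*Planning time.* By (6) and (12), the rounded weights, measured in units of $\delta\psi_0/n$, are integers bounded by $\operatorname{poly}(n,\Gamma,K,1/\delta)$. All iterations together take

$$N\big[2H+\operatorname{poly}(1/\delta,\log(n\Gamma K))\big]\le X(\log K)^{O(1)}$$

rounds, where $X=\operatorname{poly}(\nu,a/a_{\min},\log(n\Gamma),1/\delta)$. This is at most $K$ once $K$ exceeds a sufficiently large constant times $X^2$. Choose $K_1$ to ensure this and also $K\ge(H+1)L/\delta$.

*Service.* We now have $J\ge(1-\delta)K/L$. Thus $\rho=K/(JN)$ lies between $1$ and $(1+\delta)/(1-\delta)$.

The final loads $f$ route $N/K$ times the batch. Each injection therefore places exactly $\rho f_e^{d,i}$ on link $e$ for destination $d$ in its $i$-th period. It follows that the load of $e$ in any period is at most $\rho f_e$, and that all data are delivered within $J+H$ periods.

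By (10), the rates are at most $\rho R_e\le a_e$ for small $\delta$. There are at most $K/N$ periods. By Lemma 1(ii) and $h_e\le\phi_e$, their energy is at most

$$(K/N)\rho^{1+\kappa}U_N\le(1+O(\delta))\Psi_j.\qquad∎$$

### C. Proof of Lemma 4

Every cell lies within distance $(s+1)r$ of its head. Announcing the offsets, identifying interior nodes, collecting the amounts and distributing the plans therefore take $O(sr)=O(csH/\delta)$ rounds. Choose $K_2$ to cover these rounds and to be at least $(2\Delta+2)\ell/\delta$. Then $K'\ge(1-\delta)K/\ell$.

*Interior nodes.* Suppose that $v$ is not interior in subframe $i$. Then, for some cluster $C$, the $H$-ball around $v$ has nodes both within and beyond distance $r_{C,i}$ of $C$. Hence

$$\operatorname{dist}(v,C)-H\le r_{C,i}<\operatorname{dist}(v,C)+H.\tag{13}$$

This forces $\operatorname{dist}(v,C)<r/2$, which holds for at most one cluster of each color.

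The interval in (13) contains exactly one multiple of $2H$. For given $C$, at most one pair $(i,\xi_C)$ therefore satisfies (13). So the number $b_v$ of subframes in which $v$ is not interior satisfies $b_v\le c$ and $\mathbb E\,b_v\le c\delta$. Putting $\rho_v=\ell/(\ell-b_v)$, we obtain

$$1\le\rho_v\le\frac1{1-\gamma/8},\qquad\mathbb E\,\rho_v\le1+\delta.\tag{14}$$

*Solutions for the cells.* Fix an optimal solution $(f^*,t^*)$ of $(\mathrm A_j)$, independently of the offsets. Let $f_{e,v}^*$ be the load on $e$ from source $v$. Define $\rho_e=\sum_v\rho_vf_{e,v}^*/f_e^*$, with $\rho_e=1$ if $f_e^*=0$. This is an average with fixed weights, so it also satisfies (14).

In a given cell and subframe, let each interior source use its paths from $f^*$, scaled by $\rho_v/\ell$. These paths stay in the cell. Give each link of the cell the airtime $(1-\delta)t_e^*/\ell$. The airtime vector lies in $K'P$, and the load on $e$ is at most $\rho_ef_e^*/\ell$. The rate is at most

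$$\frac{1-\gamma/2}{(1-\gamma/8)(1-\delta)}\,a_e\le a_e$$

for small $\delta$. The cell problem is therefore feasible.

A link belongs to at most one cell in each subframe. By Lemma 1(ii), the optimal values of all cell problems sum to at most

$$\sum_e\Theta_e(\rho_ef_e^*,(1-\delta)t_e^*)\le\sum_e\Big(\frac{\rho_e}{1-\delta}\Big)^{1+\kappa}\Theta_e(f_e^*,t_e^*).$$

On $[1,8/7]$ we have $\rho^{1+\kappa}\le1+O(\rho-1)$. By (14), the expectation of this sum is at most $(1+O(\delta))\Psi_j$. Rounding airtimes up and leaving offers unfilled cannot increase the energy. ∎

### D. Proof of Theorem 8(a)

Both lower bounds use random arrivals that are independent of the protocol's randomness. The energy per slot is bounded. By the reverse Fatou lemma, (7) therefore remains true when the expectation also covers the arrivals.

Let $B=D-1$ and $z=\max\{1,\lceil8Q/B\rceil\}$. Let $\lambda_1,\lambda_2,\dots$ be a random walk on $\{1,1+1/z,\dots,2\}$. It attempts the steps $\pm1/z$ with equal probability and stays in place if the step would leave the set. Start it in the uniform distribution, which is stationary. Divide time into epochs of $T=4Bz$ slots. In every slot of epoch $k$, the amount $\lambda_k$ arrives.

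Consider any schedule with backlog $q_k$ at the end of epoch $k$, where $q_0=0$. By Jensen's inequality, its energy in epoch $k$ is at least $Th(\lambda_k-(q_k-q_{k-1})/T)$. Expanding and summing by parts, its energy in $J$ epochs is at least

$$\sum_{k=1}^J\left[Th(\lambda_k)+2q_k(\lambda_{k+1}-\lambda_k)+\frac{(q_k-q_{k-1})^2}T\right]-h'(\lambda_{J+1})q_J.\tag{15}$$

Equality holds if the rate is constant within each epoch.

*The protocol.* Given the past, the walk has negative drift only at $\lambda_k=2$. This state has probability $1/(z+1)$, and the drift there is $-1/(2z)$. By causality,

$$\mathbb E[2q_k(\lambda_{k+1}-\lambda_k)]\ge-\frac Q{z^2}\ge-\frac B{8z}.$$

The squared terms in (15) are nonnegative, and the last term is at least $-6Q$.

*The benchmark.* Set $q_k=B$ if $\lambda_{k+1}<\lambda_k$, and $q_k=0$ otherwise. Use a constant rate in each epoch and serve data in order of arrival. The rates lie in $[3/4,9/4]$, and the backlog stays in $[0,B]$. At least one unit arrives per slot, so data arriving in slot $\tau$ leave by slot $\tau+B$. This is a $(D,1)$-benchmark.

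A downward step has probability at least $1/4$. The second and third terms in the bracket of (15) therefore have total expectation at most

$$-\frac B{2z}+\frac{B^2}T=-\frac B{4z}.$$

In the long run, the protocol thus exceeds the benchmark by at least $B/(8zT)=1/(32z^2)$ per slot in expectation. The benchmark uses at most $h(3)=15$ per slot. Hence (7) gives $z\ge1/\sqrt{480\varepsilon}\ge2$. It follows that $8Q/B\ge z-1\ge z/2$, and

$$Q\ge\frac B{16\sqrt{480\varepsilon}}\ge\frac{D-1}{360\sqrt\varepsilon}.\qquad∎$$

### E. Proof of Theorem 8(b)

Let $b=\lfloor400Q\rfloor+1$ and $k=\varrho b$. If $k>N/200$, the claim holds. Assume that $N\ge200k$. We show that $k\ge1/(600\varepsilon)$.

*The arrivals.* Group the slots into *steps* of two. Triangle $i$ has a state $S_i\in\{0,1\}$. The initial states are independent and uniform. At the start of every later step, each state is independently redrawn, uniformly, with probability $1/(kb)$.

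In state 0, the link $(x_{i-1},x_i)$ is *loaded*. In state 1, the other two links of the triangle are loaded. In the first slot of each step, one unit arrives at the transmitter of each loaded link, destined for its receiver.

The loaded links form a path from $x_0$ to $x_N$, with $\Lambda\le2N$ links. Serve its odd links in the first slot and its even links in the second, at rate 1. This is a $(2,1)$-benchmark, with energy $3\Lambda\le6N$ in that step.

*The protocol's energy.* For an active loaded link, use $h(R)\ge4R-1$. For an unloaded link, use $h(R)\ge2R$. The energy is then at least a charge of 4 per unit crossing a loaded link, plus 2 per unit crossing an unloaded link, minus the number of activations of loaded links.

Every delivered unit is charged at least 4, unless its whole route is one crossing of an unloaded link. In that case it is charged 2, and it was waiting at its source when that link became unloaded. A change of state unloads at most two links, each with at most $Q$ such units. Each change therefore reduces the total charge by at most $4Q$. Also, at most $n^2Q$ units are undelivered at the end of any slot.

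In slot $m$, let $Z(m)$ count the nodes of the loaded path that are not covered by an active loaded link. There are $(\Lambda+1-Z(m))/2$ active loaded links in that slot. Summing over $J$ steps gives

$$\mathcal E(2J)-\mathcal E^*(2J)\ge\frac12\sum_{m=1}^{2J}Z(m)-J-4Q\,C_J-4n^2Q,\tag{16}$$

where $C_J$ is the number of changes of state. We have $\mathbb E\,C_J\le JN/(2kb)$.

*Uncovered nodes.* Fix a slot after the first $b$ steps. Let $i$ be a multiple of $6k$ with $i'=i+6k\le N$. Consider the block of nodes of the loaded path from $x_i$ up to, but excluding, $x_{i'}$. Let $Y$ and $Y'$ indicate that the loaded links entering $x_i$ and $x_{i'}$, respectively, are active. Put $Y=0$ if $i=0$. If active loaded links cover the whole block, then

$$\sum_{l=i+1}^{i'}(1+S_l)\equiv Y+Y'\pmod2.\tag{17}$$

Call the $k$ triangles $l=i+2k+1,\dots,i+3k$ *central*. The state $S_l$ affects arrivals only at $x_{l-1}$ and $x_l'$. For central $l$, these nodes are more than $2k$ hops from the transmitters that determine $Y$ and $Y'$. During the current step and the preceding $b-1$ steps, information travels at most $2b\varrho=2k$ hops.

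With probability $1-(1-1/(kb))^{kb}\ge1/2$, some central triangle is redrawn during these $b$ steps. Condition on all redraw times, and select the latest redraw of one such triangle. Condition also on all other drawn values and on the protocol's randomness. Then $Y$, $Y'$ and all other current states are fixed, while the selected state is still uniform. So (17) fails with conditional probability $1/2$.

Each block thus contains an uncovered node with probability at least $1/4$. The blocks are disjoint, and therefore

$$\mathbb E\,Z(m)\ge\frac14\left\lfloor\frac N{6k}\right\rfloor\ge\frac N{48k}.$$

By (16), the long-run expected excess energy per step is at least

$$\frac N{48k}-1-\frac{2QN}{kb}\ge\frac Nk\left(\frac1{48}-\frac1{200}-\frac1{200}\right)\ge\frac N{100k}.$$

By (7), it is at most $6N\varepsilon$. Hence $k\ge1/(600\varepsilon)$. ∎

## References

[1] L. Lin, X. Lin, and N. B. Shroff, "Low-complexity and distributed energy minimization in multi-hop wireless networks," *IEEE/ACM Trans. Networking*, vol. 18, 2010.

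[2] R. L. Cruz and A. V. Santhanam, "Optimal routing, link scheduling and power control in multi-hop wireless networks," in *IEEE INFOCOM*, 2003.

[3] M. J. Neely, "Energy optimal control for time varying wireless networks," *IEEE Trans. Information Theory*, vol. 52, 2006.

[4] R. Bhatia and M. Kodialam, "On power efficient communication over multi-hop wireless networks: Joint routing, scheduling and power control," in *IEEE INFOCOM*, 2004.

[5] E. Modiano, D. Shah, and G. Zussman, "Maximizing throughput in wireless networks via gossiping," in *ACM SIGMETRICS*, 2006.

[6] S. Sanghavi, L. Bui, and R. Srikant, "Distributed link scheduling with constant overhead," in *ACM SIGMETRICS*, 2007.

[7] Y. Yi, A. Proutière, and M. Chiang, "Complexity in wireless scheduling: Impact and tradeoffs," in *ACM MobiHoc*, 2008.

[8] S.-E. Huang and H.-H. Su, "$(1-\epsilon)$-approximate maximum weighted matching in distributed, parallel, and semi-streaming settings," arXiv:2212.14425. Preliminary version in *ACM PODC*, 2023.

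[9] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[10] M. Andrews, S. Antonakopoulos, and L. Zhang, "Energy-aware scheduling algorithms for network stability," in *IEEE INFOCOM*, 2011.

[11] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Information Theory*, vol. 48, 2002.

[12] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Information Theory*, vol. 53, 2007.

[13] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[14] J. Liu, A. Eryilmaz, N. B. Shroff, and E. S. Bentley, "Heavy-ball: A new approach to tame delay and convergence in wireless network optimization," in *IEEE INFOCOM*, 2016.

[15] T. Kesselheim, "Dynamic packet scheduling in wireless networks," in *ACM PODC*, 2012.

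[16] É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson, "Learning augmented energy minimization via speed scaling," in *NeurIPS*, 2020.

[17] B. Simon, "Semiclassical analysis of low lying eigenvalues, I," *Ann. Inst. H. Poincaré A*, vol. 38, 1983.

[18] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, 1956.

[19] B. Awerbuch, R. Khandekar, and S. Rao, "Distributed algorithms for multicommodity flow problems via approximate steepest descent framework," in *ACM-SIAM SODA*, 2007.

[20] N. Linial and M. Saks, "Low diameter graph decompositions," *Combinatorica*, vol. 13, 1993.

[21] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[22] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Computing*, vol. 21, 1992.

[23] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, and A. Scott, "Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces," *J. European Mathematical Society*, vol. 26, 2024.

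[24] G. Chen, G. Jing, and W. Zang, "Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs," arXiv:1901.10316.

[25] G. Chen, Y. Hao, X. Yu, and W. Zang, "A short proof of the Goldberg–Seymour conjecture," arXiv:2407.09403.
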